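\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,mathtools,bm,framed,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{ppn}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf t}
\newcommand{\F}{\mathrm F}
\newcommand{\ee}{\mathsf E}
\newcommand{\hh}{\mathsf h}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\mse}{\mathsf{mse}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title[Sharp thresholds for partially revealed matrices]
{Sharp thresholds and optimal errors for\\ partially revealed low-rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $d_1\times d_2$ matrix of rank $r$ is observed at $n$ random positions.
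Montanari and Sun showed that its column space can be estimated once $n$
exceeds $r\sqrt{d_1d_2}$ by a polylogarithmic factor, and based a tensor
completion algorithm on this fact. Spectral methods with sharp thresholds
have been found since. For typical matrices, however, it has remained open
whether some other estimator needs fewer entries, and what the smallest
attainable error is.

We address both questions for matrices whose factors have independent,
uniformly oriented rows. First, for wide matrices with
$\operatorname{polylog}d_2\ll r\ll d_1$, we find the optimal overlap with the
column space and show that the Montanari--Sun spectral estimator attains it.
Without noise it equals $(1-r^2d_1d_2/n^2)_+$. Second, for bounded aspect
ratios and diverging subpolynomial rank, we obtain the minimum mean squared
error of matrix completion at every positive noise level. Third, for every
fixed $r\ge2$ and all aspect ratios, we show that the noiseless threshold for
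non-trivial estimation lies between $(r-1)\sqrt{d_1d_2}$ and
$r\sqrt{d_1d_2}$. For wide matrices it is exactly $r\sqrt{d_1d_2}$ once $r$
exceeds an absolute constant. The lower bounds hold for all estimators,
regardless of running time.
\end{abstract}

\maketitle

\section{Introduction}

Tables of ratings and measurements are often modeled as low-rank matrices
with most entries missing. A $d_1\times d_2$ matrix of rank $r$ has about
$r(d_1+d_2)$ parameters, so it cannot be completed from fewer entries than
this. A smaller sample can still be informative. Montanari and Sun \cite{MS}
proved that the column space can be estimated from about $r\sqrt{d_1d_2}$
entries, up to logarithmic factors. This is much less than the number of
parameters when $d_2\gg d_1$. Applied to an unfolded tensor, it yields their
spectral algorithm for completing tensors of order $k$ from about $rd^{k/2}$
entries.

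This paper asks exactly what such a sample reveals. At what sample size does
estimation become possible? What is the least error beyond that point, and
does a spectral method attain it?

\subsection{Related work}

\subsubsection*{Orders of magnitude}
The sample size for matrix completion has been studied since \cite{CR,KMO};
see \cite{Yan} for recent order-optimal bounds. For the column space, Cai et
al.\ \cite{Cai} refined the analysis of \cite{MS}, and proved lower bounds
that match up to logarithmic factors at bounded rank. Related one-sided
problems are treated in \cite{CLV,Zhang}. These results do not determine the
threshold, or the error when $n$ is comparable to it.

\subsubsection*{Spectral thresholds}
Saade, Krzakala and Zdeborov\'a \cite{SKZ} used the cavity method to predict
a detection threshold of about $r\sqrt{d_1d_2}$ for large $r$. Bordenave,
Coste and Nadakuditi \cite{BCN} found the thresholds of particular spectral
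methods, and Stephan and Zhu \cite{SZ} did so for wide matrices. These are
thresholds of Kesten--Stigum type.

A matching \emph{worst-case} example is easy to give: for a block-diagonal
matrix with $r$ equal rank-one blocks, the revealed nonzero entries do not
percolate below $r\sqrt{d_1d_2}$. For a typical matrix there is no such
obstruction, since the sampling graph percolates at $\sqrt{d_1d_2}$. Nor is
optimality automatic: for Potts models with many states, the Kesten--Stigum
bound is not tight \cite{Sly}.

\subsubsection*{Exact errors}
The Bayes error of matrix completion was predicted with the replica method
by Kabashima et al.\ \cite{Kab}. Rigorous formulas are known for low-rank
matrices observed in full under strong noise \cite{LM,MW,BKR}, and for dense
random linear measurements \cite{Xu}. They do not cover sparse sampling with
bounded or zero noise, and we know of no earlier proof of an exact formula in
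that setting.

\subsection{Main contributions}

Normalize the entries to have unit variance, let $\sigma^2\ge0$ be the noise
variance, and put
\begin{equation}\label{e:gamma}
\gamma=\frac{n^2}{(1+\sigma^2)^2\,r^2d_1d_2}\,.
\end{equation}

\subsubsection*{Wide matrices}
For wide matrices of growing rank, the best possible overlap with the column
space is $(1-1/\gamma)_+$, and the top eigenvectors of the Montanari--Sun
matrix attain it (Theorem~\ref{t:wide}). The rank may be as large as
$o(d_1)$. We deduce the limiting error curve of tensor completion by
unfolding. The existence of such a curve is suggested by the simulations in
\cite{MS}.

\subsubsection*{Bounded aspect ratios}
For comparable dimensions, two algebraic equations determine both the best
overlap and the least error in completing the matrix
(Theorem~\ref{t:curve}). The threshold is again $\gamma=1$. For a $d\times d$
matrix with $n=ard$, the relative error in the small-noise limit is $1$ for
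$a\le1$, is $a(2-a)$ for $1\le a\le2$, and vanishes for $a\ge2$.

\subsubsection*{Fixed rank}
Without noise, and without a limit in $r$, nothing can be estimated below
$(r-1)\sqrt{d_1d_2}$ entries. For wide matrices and every sufficiently large
fixed $r$, the threshold is exactly $r\sqrt{d_1d_2}$ (Theorem~\ref{t:fixed}).
The main input is a sharp entropy contraction inequality on the sphere.

\smallskip
Some cases remain open, and we indicate them after each theorem.

\subsection{Organization of the paper}
Section~\ref{s:prelim} defines the model. Sections~\ref{s:wide},
\ref{s:curve} and~\ref{s:fixed} state the three theorems.
Appendix~\ref{a:tools} collects standard tools, and the other appendices
contain the proofs.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and terminology}
We write $\|\cdot\|$ for the euclidean or operator norm, and $\|\cdot\|_\F$
for the Frobenius norm. The map $\Pi$ keeps the diagonal of a square matrix,
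and $\Pi_\perp$ keeps the rest. Relative entropy, mutual information and
differential entropy are denoted $D$, $I$ and $\hh$. Limits are taken as
$d_1\to\infty$, and ``with high probability'' means with probability tending
to one. The positive constants $C,c$ may change from line to line.

\subsection{Model and measures of error}
Let $X\in\R^{d_1\times d_2}$ have rank $r$, and let $P$ be the orthogonal
projection onto its column space. Each position belongs to the observed set
$\ee$ independently with probability $\delta=n/(d_1d_2)$. We see $\ee$ and
\[
Y_{ij}=\mathbf 1\{(i,j)\in\ee\}\,(X_{ij}+\sigma Z_{ij})\,,
\]
where the $Z_{ij}$ are independent standard gaussians and $\sigma\ge0$ is
fixed. Conditioning on $Y$ always includes conditioning on $\ee$.

\begin{ass}\label{a:random}
We call $X$ a \emph{standard random matrix} if $X=UV^\T/\sqrt r$, where the
rows $u_i$ of $U$ and $v_j$ of $V$ are independent and uniform on the sphere
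of radius $\sqrt r$ in $\R^r$.
\end{ass}

For this model define
\[
\ov=\sup_{\hat P}\frac{\E\tr(\hat PP)}r\,,\qquad
\mse=\inf_{\hat X}\frac{\E\|\hat X-X\|_\F^2}{d_1d_2}\,.
\]
Here $\hat P$ and $\hat X$ are arbitrary functions of the data, with $\hat P$
an orthogonal projection of rank $r$. Ignoring the data gives overlap $r/d_1$
and error $1$. When $r=o(d_1)$, \cite[Theorem~5.39]{Ver} gives
\begin{equation}\label{e:iso}
\E\|UU^\T/d_1-P\|=\E\|U^\T U/d_1-\id\|\to0\,,
\end{equation}
and likewise for $V$.

\section{Column spaces of wide matrices}\label{s:wide}

In this section $L=\log d_2$, and we assume
\begin{equation}\label{e:wide}
r/d_1\to0\,,\qquad r/L^{13}\to\infty\,,\qquad d_2/(d_1L^{13})\to\infty\,.
\end{equation}
Proofs are in Appendix~\ref{a:wide}.

\subsection{Estimation algorithm}
We use the matrix of \cite{MS}, keeping $r$ eigenvectors instead of
thresholding the eigenvalues.

\begin{framed}
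\begin{alg}\label{alg}
Form $B=\delta^{-1}\Pi(YY^\T)+\delta^{-2}\Pi_\perp(YY^\T)$. Return the
orthogonal projection $\hat P$ onto the span of its top $r$ eigenvectors.
\end{alg}
\end{framed}

\subsection{Flatness assumption and optimal overlap}
The guarantee for the algorithm holds for deterministic matrices.

\begin{ass}\label{a:flat}
A rank-$r$ matrix $X$ is \emph{$\eta$-flat} if
\begin{enumerate}[(F1)]
\item $\|\frac r{d_1d_2}XX^\T-P\|\le\eta$;
\item $|X_{ij}|\le L^2$ for all $i,j$;
\item $|\frac1{d_2}\sum_jX_{ij}^2-1|\le\eta$ and
$|\frac1{d_2}\sum_jX_{ij}^2X_{i'j}^2-1|\le\eta$ for all $i\ne i'$.
\end{enumerate}
\end{ass}

\begin{thm}\label{t:wide}
Assume \eqref{e:wide}, and let the ratio \eqref{e:gamma} tend to
$\gamma\in(0,\infty)$. Put $q(\gamma)=(1-1/\gamma)_+$.
\begin{enumerate}[(a)]
\item If $X$ is $\eta$-flat with $\eta\to0$, and $\gamma>1$, then
Algorithm~\ref{alg} satisfies $\|P\hat PP-q(\gamma)P\|\to0$ in probability.
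\item A standard random matrix is $\eta$-flat with high probability, for some
$\eta\to0$. For this model, $\ov\to q(\gamma)$.
\end{enumerate}
\end{thm}

Thus $q(\gamma)$ is also the limiting minimax overlap over $\eta$-flat
matrices, when $\eta\to0$ slowly, and Algorithm~\ref{alg} attains it. This
includes the noiseless case.

\subsection{Application to tensor completion}
Let $\bm T=r^{-1/2}\sum_{s\le r}x_s^{\otimes3}$, with $x_s$ independent
standard gaussian vectors in $\R^d$. Reveal each entry without noise with
probability $\delta=n/d^3$. Write the observed set as a union of independent
Bernoulli samples $\ee_1,\ee_2$, where $\ee_2$ has rate
$\delta_2=\delta/\log d$. As in \cite{MS}, compute $\hat P$ from the
$d\times d^2$ unfolding of the first sample, and return
$\hat{\bm T}=\hat P^{\otimes3}(\delta_2^{-1}\mathbf 1_{\ee_2}\bm T)$.

\begin{cor}\label{c:tensor}
Suppose $(\log d)^{15}\le r\le d^{3/4}/(\log d)^3$ and
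$n/(rd^{3/2})\to\alpha>1$. Then, in probability,
\[
\|\hat{\bm T}-\bm T\|_\F^2/\|\bm T\|_\F^2\to1-(1-\alpha^{-2})^3\,.
\]
\end{cor}

Theorem~\ref{t:wide}(b) is not a lower bound for tensor algorithms, which can
exploit more than the flatness of the unfolding.

\section{Matrix completion at bounded aspect ratio}\label{s:curve}

Suppose now that $n/(rd_1)\to a$ and $n/(rd_2)\to b$, with
$a,b\in(0,\infty)$. Consider the equations
\begin{equation}\label{e:fp}
\frac{q_1}{1-q_1}=\frac{a\,q_2}{1+\sigma^2-q_1q_2}\,,\qquad
\frac{q_2}{1-q_2}=\frac{b\,q_1}{1+\sigma^2-q_1q_2}\,.
\end{equation}

\begin{thm}\label{t:curve}
Let $X$ be a standard random matrix with $r\to\infty$ and
$\log r=o(\log d_1)$. Assume either that $\sigma>0$, or that $\sigma=0$,
$b<1$ and $r/\log d_1\to\infty$. Then \eqref{e:fp} has a largest solution
$(q_1,q_2)\in[0,1)^2$, which is nonzero if and only if $ab>(1+\sigma^2)^2$.
Moreover
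\[
\ov\to q_1\,,\qquad\mse\to1-q_1q_2\,.
\]
\end{thm}

The proof is in Appendix~\ref{a:curve}. For square matrices the solution is
\[
q_1=q_2=\tfrac12\Big(a-\sqrt{(a-2)^2+4\sigma^2}\Big)_+\,.
\]
The denominator in \eqref{e:fp} equals $\sigma^2+\mse$ in the limit. So
missing entries act as a noise whose variance is that of the part of $X$ not
yet learned. If $b\to0$ with $ab$ fixed, almost none of $X$ is learned, and
$q_1\to(1-1/\gamma)_+$. This explains why a single spectral step is optimal
for wide matrices.

The noiseless case with $b\ge1$ is reached here only through the limit
$\sigma\downarrow0$. We also do not claim an efficient estimator in this
section: the one used in the proof needs side information, albeit
arbitrarily weak.

\section{The threshold at fixed rank}\label{s:fixed}

\begin{thm}\label{t:fixed}
There is an absolute constant $r_0$ for which the following holds. Fix
$r\ge2$ and $\alpha>0$. Let $X$ be a standard random matrix with
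$d_1\le d_2$, and let $\sigma=0$ and $n=\alpha\sqrt{d_1d_2}$.
\begin{enumerate}[(a)]
\item If $\alpha<r-1$, then $\ov\to0$ and $\mse\to1$.
\item If $r\ge r_0$ and $d_2/d_1\to\infty$, the same holds for all $\alpha<r$.
\item If $\alpha>r$, then $\liminf\ov>0$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{a:fixed}. Parts (a) and (b) are the new
statements. They remain true with noise, which can only reduce the
information. Part (c) is the Kesten--Stigum bound, for which \cite{BCN,SZ}
develop spectral algorithms; we include a short proof in our setting. For
bounded aspect ratios, or for $r<r_0$, we do not locate the threshold within
$[r-1,r]$.

\appendix

\section{Standard tools}\label{a:tools}

\begin{ppn}[universality of the spectrum \cite{BvH}]\label{p:univ}
Let $M=M_0+\sum_jM_j$ be a symmetric $d\times d$ matrix, with $M_0$
deterministic and the $M_j$ independent, centered and of norm at most $R$.
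Let $M'$ be gaussian with the same mean and covariance. Put
$s^2=\|\E(M-M_0)^2\|$ and
$s_*^2=\sup_{\|x\|=\|y\|=1}\E\ip{x,(M-M_0)y}^2$. With probability at least
$1-de^{-t}$, the spectra of $M$ and $M'$ are within Hausdorff distance
$C(s_*t^{1/2}+R^{1/3}s^{2/3}t^{2/3}+Rt)$.
\end{ppn}

\begin{ppn}[gaussian channels \cite{GSV,PP}]\label{p:immse}
Let $\xi$ be a bounded random vector and $W$ any data. Let
$\tilde\xi_t=\sqrt t\,\xi+z$ with $z$ an independent standard gaussian, and
let $\Gamma_t=\operatorname{Cov}(\xi\mid W,\tilde\xi_t)$. Then
\[
\tfrac d{dt}I(\xi;\tilde\xi_t\mid W)=\tfrac12\E\tr\Gamma_t\,,\qquad
\tfrac d{dt}\E\tr\Gamma_t=-\E\|\Gamma_t\|_\F^2\,.
\]
\end{ppn}

\begin{ppn}[Marchenko--Pastur]\label{p:mp}
Let $A$ have $m$ independent $N(0,\id_r/r)$ rows, with $m/r\to c$ as
$r\to\infty$. For $\tau,\theta\ge0$, the quantity
$r^{-1}\tr((1+\tau)\id+\theta A^\T A)^{-1}$ converges in probability to
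$e=e(c,\tau,\theta)=\int(1+\tau+\theta\lambda)^{-1}\mathrm{MP}_c(d\lambda)$.
This is the positive solution of
\[
1/e=1+\tau+c\theta/(1+\theta e)\,.
\]
The same holds if the rows are normalized to unit length.
\end{ppn}

\begin{lem}\label{l:sphere}
Let $v$ be uniform on the sphere of radius $\sqrt r$, let $z$ be an
independent standard gaussian, and let $A\in\R^{m\times r}$. The relative
entropy of $Av+\sigma z$ with respect to $N(0,AA^\T+\sigma^2\id)$ is at most
$\|A\|_\F^2/(r\sigma^2)$ if $\sigma>0$. It is at most $m(m+2)/(r(r-m-4))$ if
$m<r-4$.
\end{lem}

\begin{proof}
Let $\chi$ be an independent chi variable with $r$ degrees of freedom. Then
$g=\chi v/\sqrt r$ is standard gaussian and
$\E\|A(v-g)\|^2\le2\|A\|_\F^2/r$. Convexity of relative entropy gives the
first bound.

For the second, by rotation invariance and data processing it suffices to
treat the first $m$ coordinates of $v$. Their density is proportional to
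$(1-\beta)^{(r-m-2)/2}$, where $\beta=\|x\|^2/r$ has law
$\mathrm{Beta}(\frac m2,\frac{r-m}2)$. The Fisher information relative to
$N(0,\id_m)$ is
\[
\frac{(r-m-2)^2}r\,\E\frac\beta{(1-\beta)^2}-m=\frac{2m(m+2)}{r(r-m-4)}\,.
\]
Now apply the gaussian logarithmic Sobolev inequality.
\end{proof}

We also use the following fact. If $\beta_k$ is the squared projection of a
uniform unit vector of $\R^r$ onto a $k$-dimensional subspace, and $k<r-2$,
then
\begin{equation}\label{e:beta}
\E\beta_k=\frac kr\,,\qquad\E\frac1{1-\beta_k}=\frac{r-2}{r-k-2}\,,\qquad
\E\frac{\beta_k^2}{1-\beta_k}=\frac{k(k+2)}{r(r-k-2)}\,.
\end{equation}

\section{Column space estimation for wide matrices}\label{a:wide}

\subsection{The spectral estimator}

\begin{proof}[Proof of Theorem~\ref{t:wide}(a)]
We may replace $Z_{ij}$ by $Z_{ij}\mathbf 1\{|Z_{ij}|\le L\}$, since with high
probability this changes nothing. Put $\xi=Y-\delta X$ and
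$\omega=r/(\delta^2d_1d_2)$. Then $\omega$ is of order $1/r$, and $\delta$ is
of order $r/\sqrt{d_1d_2}=o(1)$. The entries of $\xi$ are independent and
centered, with variances $(1+o(1))\delta(X_{ij}^2+\sigma^2)$. We have
\[
\frac{rB}{d_1d_2}=\frac{r\,\Pi(YY^\T)}{\delta d_1d_2}
+\frac{r\,\Pi_\perp(XX^\T)}{d_1d_2}
+\omega\delta\,\Pi_\perp(X\xi^\T+\xi X^\T)+Q\,,\qquad
Q=\omega\,\Pi_\perp(\xi\xi^\T)\,.
\]
The first term has norm $O(r/d_1)$ with high probability, by Bernstein's
inequality, (F2) and (F3). The second is $P+o(1)$, by (F1) and (F3). The
matrix $\omega\delta X\xi^\T$ is a sum of independent terms indexed by the
entries of $\xi$. They have norm at most $CL^4/\sqrt{d_2}$, and variance
parameter at most
\[
C\omega^2\delta^3L^4d_1\|X\|^2\le CL^4\sqrt{d_1/d_2}=o(1/L)\,.
\]
By the matrix Bernstein inequality \cite[Theorem~1.6]{Tro}, the third term is
$o(1)$. So $rB/(d_1d_2)=P+Q+o(1)$ in operator norm.

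\emph{Gaussian comparison.}
The entries of $Q$ above the diagonal are uncorrelated. By (F3) their
variances are $(1+o(1))/(\gamma d_1)$, uniformly. Write
$Q=\sum_j\omega\Pi_\perp(\xi_j\xi_j^\T)$, a sum over columns. Except with
probability $e^{-cL^2}$, column $j$ has at most $2\delta d_1+L^2$ observed
entries, and then its summand has norm at most
$CL^4(\delta d_1+L^2)/r=o(L^{-2})$. Truncate each summand to this event and
recenter it. This changes means and covariances by $O(e^{-cL^2})$, which is
negligible.

The corresponding gaussian matrix can be coupled within $o(1)$ in norm of
$W/\sqrt\gamma$, where $W$ is a GOE matrix with off-diagonal variance $1/d_1$.
Indeed, up to negligible terms, the difference has independent gaussian
entries of variance $o(1/d_1)$. Apply Proposition~\ref{p:univ} with $s=O(1)$,
$s_*=O(d_1^{-1/2})$ and $t=2\log d_1$. For each fixed $\theta$, the spectra of
$M_\theta=\theta P+Q$ and of $\theta P+W/\sqrt\gamma$ are within $o(1)$.

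\emph{The gaussian spectrum.}
This is the calculation of \cite{BGN}, with $r=o(d_1)$. Split $W$ into blocks
according to $P$, so that $\|W_{11}\|\to0$ and $\|W_{22}\|\to2$. Let $g$ be the
Stieltjes transform of the limiting spectrum of $W/\sqrt\gamma$, so
$z=1/g(z)+g(z)/\gamma$. The Hanson--Wright inequality and a net of size
$e^{O(r)}$ give
\[
W_{21}^\T(z-W_{22}/\sqrt\gamma)^{-1}W_{21}=g(z)\id+o(1)\,,
\]
uniformly in real $z$ with $|z|\ge2/\sqrt\gamma+\epsilon$. The Schur
complement of $z-\theta P-W/\sqrt\gamma$ is therefore
$(1/g(z)-\theta)\id+o(1)$. Hence, for fixed $\theta>\gamma^{-1/2}$, the
spectrum of $M_\theta$ lies within $o(1)$ of
\[
[-2/\sqrt\gamma,\,2/\sqrt\gamma]\cup\{\rho(\theta)\}\,,\qquad
\rho(\theta)=\theta+1/(\gamma\theta)\,.
\]

\emph{Eigenvectors.}
The two parts of this set are uniformly separated for $\theta\ge1$. The $r$-th
largest eigenvalue of $M_\theta$ is $1$-Lipschitz in $\theta$, and it is in
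the upper part for large $\theta$. Using a fine grid of values of $\theta$, we
conclude that $\lambda_r(M_1)\to\rho(1)$. Every unit vector $w$ in the range of
$\hat P$ therefore satisfies
\[
\rho(1)+(\theta-1)\|Pw\|^2-o(1)\le w^\T M_\theta w\le\rho(\theta)+o(1)\,.
\]
Let $\theta\to1$ from both sides, as in \cite{BCSH}. This gives
$\|Pw\|^2\to\rho'(1)=1-1/\gamma$, uniformly in $w$. So all principal angles
between the two subspaces have squared cosine $q(\gamma)+o(1)$, as claimed.
\end{proof}

\subsection{The information in one column}

We now take $X$ to be a standard random matrix. Put $G=UU^\T/r$ and
$\kappa=1/(1+\sigma^2)$.

\begin{lem}\label{l:column}
Let $W$ be the data in some columns, with law invariant under permutations of
the rows, and let $\mu=r\,\E\operatorname{Var}(G_{12}\mid W)$. Let $y$ consist
of $m\le r/4$ specified entries of a new column. For large $r$,
\[
I(U;y\mid W)\le\frac{m(m-1)}{4r}\Big(\kappa^2\mu+C\sqrt{m/r}\Big)\,.
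\]
\end{lem}

\begin{proof}
If $m\le1$, the law of $y$ does not depend on $U$. Assume $m\ge2$, and let
$\id+H$ be the submatrix of $G$ on the specified rows. Given $U$, the vector
$\sqrt\kappa\,y$ has covariance $\Sigma=\id+\kappa H$. Let $\bar H$ and
$\bar\Sigma$ be the conditional means given $W$. Using $N(0,\bar\Sigma)$ as a
reference law, and applying Lemma~\ref{l:sphere}, we get
\[
I(U;y\mid W)\le\tfrac12\E\log\det\bar\Sigma-\tfrac12\E\log\det\Sigma
+Cm^2/r^2\,.
\]
Direct calculation gives $\E\tr H^2=m(m-1)/r$ and $\E\tr H^4\le Cm^3/r^2$. By
Jensen and Cauchy--Schwarz, $\E\tr|\bar H|^3\le C(m^2/r)\sqrt{m/r}$. Since
$\tr\bar H=0$ and $\log(1+x)\le x-x^2/2+x^3/3$,
\[
\E\log\det\bar\Sigma\le-\tfrac12\kappa^2\,\E\|\bar H\|_\F^2
+C(m^2/r)\sqrt{m/r}\,.
\]
Next, $\det\Sigma=\prod_{k<m}(1-x_k)$ with
$x_k=\kappa^2g_k^\T\Sigma_k^{-1}g_k$. Here $g_k=(H_{i,k+1})_{i\le k}$, and
$\Sigma_k=\kappa G_k+(1-\kappa)\id$ is the leading $k\times k$ block. The
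variable $\beta_k=g_k^\T G_k^{-1}g_k$ is as in \eqref{e:beta}, and
$x_k\le\beta_k$. Convexity of the inverse gives
$\Sigma_k^{-1}\preceq\kappa G_k^{-1}+(1-\kappa)\id$, so
$\E x_k\le\kappa^2k/r$. From $-\log(1-x)\le x+x^2/(1-x)$ we obtain
\[
-\E\log\det\Sigma\le\tfrac12\kappa^2\,\E\|H\|_\F^2+Cm^3/r^2\,.
\]
The claim follows because
$\E\|H\|_\F^2-\E\|\bar H\|_\F^2=m(m-1)\mu/r$.
\end{proof}

\subsection{Optimality}

We use an area argument in the style of \cite{DM}. An estimator better than
Algorithm~\ref{alg} would make later columns less informative. They would then
carry too little information to explain the accuracy of Algorithm~\ref{alg} on
a much larger sample.

\begin{proof}[Proof of Theorem~\ref{t:wide}(b)]
Condition (F1) follows from \eqref{e:iso}, and (F2) holds because the entries
are subgaussian. Given $U$, the columns are independent, with
$\E X_{ij}^2=1$ and $\E X_{ij}^2X_{i'j}^2=\frac r{r+2}(1+2G_{ii'}^2)$. Also
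$\max_{i\ne i'}|G_{ii'}|\to0$. Truncation at the level (F2) and Hoeffding's
inequality give (F3).

Keep $d_1,r,\delta$ unchanged and vary the number of columns. Let $\ov(x)$ and
$\mu(x)$ refer to the first $\lfloor xr^2/(\kappa^2\delta^2d_1)\rfloor$
columns, so that $x$ is the limit of \eqref{e:gamma}. By part (a),
\begin{equation}\label{e:ach}
\liminf\ov(x)\ge q(x)\qquad\text{for every }x>0\,.
\end{equation}
Discard all columns with more than $2\delta d_1+L^2=o(r)$ entries. With high
probability there are none, so overlaps change by $o(1)$.

Estimate $G$ by $\ov(x)\,d_1\hat P/r$, with $\hat P$ optimal. Since
$\E\|G\|_\F^2=(1+o(1))d_1^2/r$, \eqref{e:iso} gives
$\mu(x)\le1-\ov(x)^2+o(1)$. The number $m$ of entries in a column satisfies
$\E m(m-1)\le\delta^2d_1^2$. Fix $K>1$, and let $Y^K$ be the data at $x=K$. By
the chain rule and Lemma~\ref{l:column},
\begin{equation}\label{e:up}
\frac{I(U;Y^K)}{rd_1}\le\frac14\int_0^K(1-\ov(x)^2)\,dx+o(1)\,.
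\end{equation}

For a lower bound, give the rows of $U$ independent chi-distributed lengths.
This produces a standard gaussian matrix $U'$ with $\E\|U'-U\|_\F^2\le2d_1$.
Let $\hat P$ be the output of Algorithm~\ref{alg} on $Y^K$. Then
$\E\|(\id-\hat P)U'\|_\F^2=(1/K+o(1))rd_1$ and $\E\|\hat PU'\|_\F^2\le rd_1$.
Given $\hat P$, these two components lie in spaces of dimensions $r(d_1-r)$
and $r^2$. Gaussians maximize entropy at a given second moment, so
\[
I(U;Y^K)\ge I(U';\hat P)\ge\frac{r(d_1-r)}2(\log K-o(1))
-\frac{r^2}2\log\frac{d_1}r=\frac{rd_1}2(\log K-o(1))\,.
\]
Since $\int_0^K(1-q(x)^2)\,dx=2\log K+1/K$, comparison with \eqref{e:up} gives
\[
\limsup\int_0^K(\ov(x)^2-q(x)^2)\,dx\le1/K\,.
\]
Suppose $\ov(x_0)\ge q(x_0)+\epsilon$ along a subsequence. As $\ov$ is
nondecreasing and $q$ is continuous, the integrand is then bounded below by a
positive constant on a fixed interval to the right of $x_0$. Elsewhere, apply
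\eqref{e:ach} and Fatou's lemma. This is a contradiction for large $K$. So
$\ov(x)\to q(x)$ for every $x$, and the claim follows by monotonicity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tensor}]
Let $A$ have columns $x_s$, and let $A'$ have columns $x_s\otimes x_s$. The
unfolding is $X=AA'^\T/\sqrt r$. We have $\|A^\T A/d-\id\|\to0$, and
$A'^\T A'$ is the entrywise square of $A^\T A$. This gives (F1), because the
operator norm is submultiplicative under entrywise products. Gaussian
hypercontractivity gives (F2).

For (F3), consider $S=d^{-2}\sum_{j,l}\bm T_{ijl}^2\bm T_{i'jl}^2$. Terms with
repeated indices contribute $O(1/d)$ in $L^2$. Given rows $i,i'$ of $A$, the
rest is a U-statistic. It is within $O(d^{-1/2})$ in $L^2$ of the conditional
mean of $c_{ii}c_{i'i'}+2c_{ii'}^2$, where
$c_{kk'}=r^{-1}\sum_sA_{ks}A_{k's}A_{js}^2$. In every $L^p$ we have
$c_{kk'}=\mathbf 1\{k=k'\}+O(r^{-1/2})$. Thus $S-1$ is a gaussian polynomial
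of degree $12$ with $L^2$ norm $O(r^{-1/2})$. By hypercontractivity it is
$O((\log d)^7/\sqrt r)$ for all pairs $i\ne i'$, with high probability. The
row norms are handled in the same way.

Condition on $\bm T$ and $\ee_1$. Since $P^{\otimes3}\bm T=\bm T$,
Theorem~\ref{t:wide}(a) shows that the squared bias of $\hat{\bm T}$ is
\[
\|\bm T\|_\F^2-\ip{\bm T,(P\hat PP)^{\otimes3}\bm T}
=\big(1-(1-\alpha^{-2})^3+o(1)\big)\|\bm T\|_\F^2\,.
\]
Its total variance is at most
$\delta_2^{-1}\sum\bm T_{ijl}^2\hat P_{ii}\hat P_{jj}\hat P_{ll}
\le L^4r^3/\delta_2=o(d^3)$, whereas $\|\bm T\|_\F^2=(1+o(1))d^3$.
\end{proof}

\section{Matrix completion at bounded aspect ratio}\label{a:curve}

Throughout this appendix we assume the hypotheses of Theorem~\ref{t:curve}.
Give each position an independent uniform label in $[0,1]$, known to the
estimator. For $x\in[0,1]$, let $Y^x$ consist of the entries with label at
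most $x\delta$, so that $Y^1=Y$. We also introduce side information
$\tilde U_\tau=\sqrt\tau\,U+Z'$, with $Z'$ standard gaussian.

Let $\mu(x,\tau)$ be the minimum mean squared error of an entry of $X$ given
$(Y^x,\tilde U_\tau)$. Let $1-\bar q(\tau)$ be that of an entry of $U$ given
$(Y,\tilde U_\tau)$. Since $\delta\to0$, withholding the entry being estimated
changes $\mu$ by $o(1)$.

\subsection{The fixed-point equations}

With $\Delta=1+\sigma^2-q_1q_2$, consider
\begin{equation}\label{e:fp2}
\frac{q_1}{1-q_1}=\tau+\frac{xaq_2}\Delta\,,\qquad
\frac{q_2}{1-q_2}=\frac{xbq_1}\Delta\,.
\end{equation}
Put $F_{c,\tau}(q)=1-e(c,\tau,q/(1+\sigma^2-q))$, with $e$ as in
Proposition~\ref{p:mp}. Then \eqref{e:fp2} says that $q_1=F_{xa,\tau}(q_2)$
and $q_2=F_{xb,0}(q_1)$.

\begin{lem}\label{l:fp}
The system \eqref{e:fp2} has a largest solution in $[0,1)^2$, which is
continuous in $(x,\tau)$, and for which $\Delta$ is bounded away from zero.
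For $\tau=0$ it is nonzero if and only if $x^2ab>(1+\sigma^2)^2$. For $\tau>0$
it is the limit of the iteration started at zero, and
\begin{equation}\label{e:loop}
\int_0^1\log\frac{\Delta(x,\tau)}{\Delta(x,\infty)}\,dx
=\frac1a\int_\tau^\infty\Big(q_1(1,t)-\frac t{1+t}\Big)dt\,.
\end{equation}
\end{lem}

\begin{proof}
Use the coordinate $s=q/(1-q)$. Then
$\theta=q/(1+\sigma^2-q)=s/(1+\sigma^2+\sigma^2s)$ is increasing and concave
in $s$. The output coordinate $1/e-1$ is increasing and strictly concave in
$\theta$ for $c>0$, because $1/e$ is a harmonic mean of non-proportional
affine functions.

So for $x>0$ the two-step map $H:s_1\mapsto s_1$ is increasing and strictly
concave, with $H(0)=\tau$. It is also bounded: either $\theta\le\sigma^{-2}$,
or $\sigma=0$ and $q_2\le b<1$. The same alternatives bound $\Delta$ from
below. For $\tau>0$ there is a unique fixed point, at which $H'<1$, so it
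depends smoothly on $(x,\tau)$. For $\tau=0$ we have
$H'(0)=x^2ab/(1+\sigma^2)^2$. Strict concavity now gives all the claims except
\eqref{e:loop}.

The equations \eqref{e:fp2} are the stationarity conditions for
\[
\Phi=x\log\Delta-\frac{\log((1+\tau)(1-q_1))+q_1-\tau(1-q_1)}a
-\frac{\log(1-q_2)+q_2}b\,.
\]
Along the solution we therefore have $\partial_x\Phi=\log\Delta$ and
$\partial_\tau\Phi=-(q_1-\frac\tau{1+\tau})/a$. Also $\Phi=0$ at $x=0$.
Integrating gives \eqref{e:loop}.
\end{proof}

\subsection{A local estimator}

We use alternating least squares in message-passing form, as in
\cite{GM,OK}.

\begin{lem}\label{l:local}
Fix $x,\tau,\epsilon>0$, and let $q_1,q_2$ solve \eqref{e:fp2}. There are
numbers $p_i$ with $|p_i-q_i|\le\epsilon$, and randomized estimators
$\hat U,\hat V$ based on $(Y^x,\tilde U_\tau)$, such that:
\begin{enumerate}[(i)]
\item their rows have squared lengths $rq_1$ and $rq_2$ respectively;
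\item $\E\|\hat U^\T U/d_1-p_1\id\|\to0$ and
$\E\|\hat V^\T V/d_2-p_2\id\|\to0$;
\item $\E\|\hat U\hat V^\T/\sqrt r-X\|_\F^2/(d_1d_2)\to1-2p_1p_2+q_1q_2$.
\end{enumerate}
In particular $\limsup\mu(x,\tau)\le1-q_1q_2$ and
$\liminf\bar q(\tau)\ge q_1(1,\tau)$.
\end{lem}

\begin{proof}
Fix a depth $t$. In the bipartite graph of observed positions, the depth-$t$
neighborhoods of two vertices can be coupled with independent branching
processes, except with probability $r^{O(t)}/d_1$. This is smaller than every
power of $1/r$. The offspring laws are binomial, with means $(xa+o(1))r$ for
rows and $(xb+o(1))r$ for columns.

On such a tree, each vertex sends a unit vector to its parent. Say that the
message $\hat v$ of a vertex with vector $v$ has \emph{quality} $q$ if the
joint law of $(v,\hat v)$ is rotation invariant and
$\ip{v,\hat v}/\sqrt r\to\sqrt q$ in probability. Leaves send random
directions, which have quality zero. Consider a row with vector $u$ whose
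children send messages of quality $q<1$. We construct a message of quality
$F_{xa,\tau}(q)$. Columns are treated in the same way, with $(xb,0)$ in place
of $(xa,\tau)$.

For each child, multiply $\hat v$ by an independent chi variable to get a
standard gaussian vector $g$. By rotation invariance there is a standard
gaussian $g'$, independent of $g$, such that
\[
v=\sqrt q\,g+\sqrt{1-q}\,g'+\varepsilon\,,\qquad\E\|\varepsilon\|^2=o(r)\,.
\]
Indeed, take the component of $g'$ orthogonal to $\hat v$ to point along that
of $v$. These variables are independent across children and independent of
$u$. Let $A$ have rows $g/\sqrt r$, and put $s=1+\sigma^2-q$. Since
$\|u\|^2=r$, the observations on the edges to the children form a vector
\[
y=\sqrt q\,Au+\sqrt s\,z+\varepsilon'\,,\qquad\E\|\varepsilon'\|^2=o(r)\,,
\]
where $z$ is standard gaussian and independent of $(A,u)$. With $\tilde u$ the
side information for this row, define
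\[
\Sigma=\big((1+\tau)\id+\tfrac qsA^\T A\big)^{-1}\,,\qquad
\check u=\Sigma\big(\sqrt\tau\,\tilde u+\tfrac{\sqrt q}sA^\T y\big)\,.
\]
The linear map applied to $y$ has norm at most $s^{-1/2}$, so $\varepsilon'$
is negligible. Without it, $\check u=(\id-\Sigma)u+\zeta$, where
$\zeta\sim N(0,\Sigma-\Sigma^2)$ given $(A,u)$. By Proposition~\ref{p:mp},
both $\ip{u,\check u}/r$ and $\|\check u\|^2/r$ tend to $F_{xa,\tau}(q)$. So
the direction of $\check u$ has the required quality.

Run this recursion in the neighborhood of each vertex, and rescale the output
as in (i). Use a random direction whenever the neighborhood is not a tree or
$\check u=0$. By Lemma~\ref{l:fp}, the qualities $q_i^{(t)}$ at the root tend
to $q_i$ as $t\to\infty$. Put $p_i=(q_iq_i^{(t)})^{1/2}$. Rotation invariance
gives $\E\hat u\hat u^\T=q_1\id$ and $\E\hat uu^\T=(p_1+o(1))\id$, and
similarly for columns. The two-vertex coupling then gives (iii). It also shows
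that the matrices in (ii) have total variance $o(1)$.
\end{proof}

\subsection{Optimality with side information}

\begin{lem}\label{l:area}
For $\tau>0$ and $x\in(0,1]$, we have $\bar q(\tau)\to q_1(1,\tau)$ and
$\mu(x,\tau)\to1-q_1q_2$.
\end{lem}

\begin{proof}
All entropies are conditional on the labels. If $\sigma=0$, fix
$b'\in(b,1)$ and keep only the first $b'r$ entries of each column, so that the
entropies are finite. Since $r/\log d_1\to\infty$, with high probability
nothing is removed, and $\mu,\bar q$ change by $o(1)$. We bound
$I(U;Y\mid\tilde U_\tau)=\hh(Y\mid\tilde U_\tau)-\hh(Y\mid U)$ from both
sides.

A variable with mean squared prediction error $w$ has conditional entropy at
most $\frac12\log(2\pi\Delta)+w/(2\Delta)$, for any $\Delta>0$. Apply the
chain rule in the order of the labels, with $\Delta=\Delta(x,\tau)$. This
gives
\[
\frac2n\hh(Y\mid\tilde U_\tau)\le\int_0^1\Big[\log(2\pi\mathrm e\Delta)
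-\frac{1-q_1q_2-\mu(x,\tau)}\Delta\Big]dx+o(1)\,.
\]

Given $U$, the columns are independent. By Lemma~\ref{l:sphere}, a column
observed on a set $S$ has entropy
$\frac12\log\det(2\pi\mathrm e(\sigma^2\id+G_S))-O(1+|S|/r)$, where $G_S$ is
the corresponding submatrix of $UU^\T/r$. Expand the determinant into Schur
complements, and consider the $k$-th one with $k/r\to xb$. If $\sigma>0$, it
lies in $[\sigma^2,1+\sigma^2]$, and by Proposition~\ref{p:mp} it tends to
$\sigma^2+e(xb,0,\sigma^{-2})=\Delta(x,\infty)$. If $\sigma=0$, it equals
$1-\beta_k$. By \eqref{e:beta} and Jensen's inequality, its expected logarithm
is at least $\log(1-xb)-o(1)$, and here $1-xb=\Delta(x,\infty)$. In both cases
\[
\frac2n\hh(Y\mid U)\ge\int_0^1\log(2\pi\mathrm e\Delta(x,\infty))\,dx-o(1)\,.
\]

In the other direction,
$I(U;Y\mid\tilde U_t)=I(U;Y)+I(U;\tilde U_t\mid Y)-I(U;\tilde U_t)$. By
Lemma~\ref{l:sphere}, $I(U;\tilde U_t)=\frac12rd_1\log(1+t)-O(td_1)$. Subtract
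the identities at $t=\tau$ and at a fixed $t=K>\tau$, and use
Proposition~\ref{p:immse}. Since $I(U;Y\mid\tilde U_K)\ge0$,
\[
\frac2nI(U;Y\mid\tilde U_\tau)\ge
\frac1a\int_\tau^K\Big(\bar q(t)-\frac t{1+t}\Big)dt-o(1)\,.
\]
Combining the three bounds with \eqref{e:loop} yields
\[
\frac1a\int_\tau^K(\bar q(t)-q_1(1,t))\,dt
+\int_0^1\frac{1-q_1q_2-\mu(x,\tau)}\Delta\,dx\le\epsilon_K+o(1)\,,
\]
where $\epsilon_K\to0$ as $K\to\infty$.

Both integrands are bounded, and have nonnegative lower limits by
Lemma~\ref{l:local}. Also $\bar q$ and $\mu$ are monotone. As in the proof of
Theorem~\ref{t:wide}(b), the integrands must tend to zero for all $t>\tau$ and
$x<1$. The value of $\tau$ was arbitrary. To include $x=1$, multiply $n$ by a
constant slightly larger than one, which preserves the hypotheses.
\end{proof}

\subsection{Removing the side information}

\begin{proof}[Proof of Theorem~\ref{t:curve}]
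\emph{The error.}
Let $\eta(x)$ be the mutual information between $\tilde U_\tau$ and one noisy
entry, given the other entries of $Y^x$. By the chain rule,
\[
n\int_0^1\eta(x)\,dx=I(Y;\tilde U_\tau)\le I(U;\tilde U_\tau)\le rd_1\tau/2\,.
\]
Clip this entry at level $K$. By Pinsker's inequality, revealing
$\tilde U_\tau$ moves the conditional mean of the clipped entry by at most
$2K^2\eta(x)$ in mean square. The remainder has second moment at most $C/K^2$,
since entries have bounded fourth moments. Optimizing over $K$ gives
\[
0\le\int_0^1(\mu(x,0)-\mu(x,\tau))\,dx\le C\sqrt\tau+o(1)\,.
\]
Let $\tau\to0$ and use Lemmas~\ref{l:fp} and~\ref{l:area}. Then $\mu(\cdot,0)$
converges in $L^1$ to the continuous function $1-q_1q_2$ taken at $\tau=0$. By
monotonicity it converges pointwise on $(0,1)$, and $x=1$ is included as
before. This proves the formula for $\mse$.

\emph{Upper bound on the overlap.}
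By Proposition~\ref{p:immse} there is $t\in[\tau,2\tau]$ for which the
covariance $\Gamma_t$ of $U\in\R^{d_1r}$, given $(Y,\tilde U_t)$, satisfies
$\E\|\Gamma_t\|_\F^2\le rd_1/\tau$. Let $\bar U$ be the corresponding
conditional mean. For any estimator $\hat P$,
\[
\E\|\hat PU\|_\F^2=\E\|\hat P\bar U\|_\F^2+\E\ip{\hat P\otimes\id_r,\Gamma_t}
\le rd_1\,\bar q(2\tau)+r\sqrt{rd_1/\tau}\,.
\]
The last term is $o(rd_1)$. By \eqref{e:iso} and Lemma~\ref{l:area},
$\limsup\ov\le q_1(1,2\tau)$. Now let $\tau\to0$.

\emph{Lower bound on the overlap.}
Assume $q_1(1,0)>0$. Take $\hat U,\hat V$ from Lemma~\ref{l:local} with $x=1$,
and write $\epsilon'$ for quantities that tend to zero with $\tau$ and
$\epsilon$. Put $A=\hat U\hat V^\T/\sqrt r$ and $\bar X=\E[X\mid Y]$. Both have
error within $\epsilon'+o(1)$ of $\mu(1,\tau)$. Hence both are close to
$\E[X\mid Y,\tilde U_\tau]$, and
$\E\|A-\bar X\|_\F^2\le(\epsilon'+o(1))d_1d_2$.

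Let $\hat P$ project onto the top $r$ left singular vectors of $\bar X$. It
depends only on $Y$. Since $A$ has rank at most $r$, we have
$\|(\id-\hat P)A\|_\F\le2\|A-\bar X\|_\F$. Moreover
\[
(\id-\hat P)\hat U\,(\hat V^\T V/d_2)=(\sqrt r/d_2)\,(\id-\hat P)AV\,.
\]
Lemma~\ref{l:local}(ii) and \eqref{e:iso} therefore give
$\E\|(\id-\hat P)\hat U\|_\F^2\le(\epsilon'+o(1))rd_1$. Consequently
\[
\sqrt{q_1rd_1}\;\E\|\hat PU\|_\F\ge\E\ip{U,\hat P\hat U}
\ge(q_1-\epsilon'-o(1))\,rd_1\,.
\]
Letting $\tau,\epsilon\to0$ gives $\liminf\ov\ge q_1(1,0)$.
\end{proof}

\section{The threshold at fixed rank}\label{a:fixed}

In this appendix we rescale $u_i,v_j$ to unit length and set
$X_{ij}=\ip{u_i,v_j}$. Densities on $S^{r-1}$ are taken with respect to the
uniform probability measure, and $D(f)=\int f\log f$.

\subsection{Entropy contraction on the sphere}

Let $u,v,w$ be independent and uniform on $S^{r-1}$. Let $W$ be data about
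$u$, with $(u,W)$ independent of $(v,w)$. The first lemma uses the heat-flow
method of Carlen, Lieb and Loss \cite{CLL}. Their inequality for a fixed basis
would give the constant $2/r$.

\begin{lem}\label{l:one}
For $r\ge2$ and $y=\ip{u,w}$, we have
$I(w;W,y)\le I(y;W\mid w)\le I(u;W)/(r-1)$.
\end{lem}

\begin{proof}
Since $w$ is independent of $y$, and also of $W$, we have
$I(w;W,y)=I(w;W\mid y)\le I(w,y;W)=I(y;W\mid w)$.

Let $f$ be the conditional density of $u$ given $W$, and let $f_w$ be its
average over the rotations fixing $w$. It remains to show
$\E_wD(f_w)\le D(f)/(r-1)$. Let $\mathcal J(f)=\int|\nabla f|^2/f$, and let
$\partial_w$ denote differentiation along the great circle towards $w$. For
smooth positive $f$, Cauchy--Schwarz gives
$\mathcal J(f_w)\le\int(\partial_wf)^2/f$. At each point, the direction
towards $w$ is uniform in the $(r-1)$-dimensional tangent space. Hence
$\E_w\mathcal J(f_w)\le\mathcal J(f)/(r-1)$. The heat flow commutes with
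rotations, and $D$ is the time integral of $\mathcal J$ along it. Integrating
proves the claim.
\end{proof}

Two applications give the factor $(r-1)^{-2}$ for a path of length two. The
next lemma improves this to the Kesten--Stigum value.

\begin{lem}\label{l:two}
There is an absolute constant $r_0$ such that, for $r\ge r_0$, $x=\ip{u,v}$
and $y=\ip{v,w}$,
\[
I(w;W,x,y)\le I(u;W)/r^2\,.
\]
\end{lem}

\begin{proof}
All constants in this proof are absolute. Condition on $W$, and let $f$ be the
density of $u$. The variables $x,y$ are independent of each other and of
$(u,W)$. Given them, $w$ has density $g=K_yK_xf$, where $K_x$ averages over
the points at inner product $x$. We must show that $r^2\,\E D(g)\le D(f)$.

Let $N_\ell$ be the dimension of the spherical harmonics of degree $\ell$, and
let $\mathcal P_\ell$ be the Gegenbauer polynomial with
$\mathcal P_\ell(1)=1$. On that space $K_x$ acts as multiplication by
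$\mathcal P_\ell(x)$, and $\E\mathcal P_\ell(x)^2=1/N_\ell$. The degree-$\ell$
component of $f$ has squared $L^2$ norm $N_\ell q_\ell$, where
\[
q_\ell=\iint\mathcal P_\ell(\ip{u,u'})f(u)f(u')\in[0,1]\,.
\]
Put $m=\int uf(u)$ and $t=\|m\|$, so that $q_1=t^2$.

\emph{Upper bound on the output entropy.}
Write $g=1+\phi_1+\phi_2$ with $\phi_1(w)=rxy\ip{m,w}$. Averaging over $x,y$
and an independent uniform $w$ gives
\[
\E\phi_1^2=\frac{t^2}r\,,\qquad\E\phi_1^3=\E\phi_1\phi_2=0\,,\qquad
\E\phi_1^4\le\frac{27t^4}{r^2}\,,\qquad
\E\phi_2^2=\sum_{\ell\ge2}\frac{q_\ell}{N_\ell}\,.
\]
Let $\psi(z)=(1+z)\log(1+z)-z$. Whenever $z_1+z_2\ge-1$,
\[
\psi(z_1+z_2)\le z_1^2/2+z_1z_2-z_1^3/6+C(z_1^4+z_2^2)\,.
\]
For $|z_1|,|z_2|\le1/4$ this follows from Taylor's theorem and
$2z_1^2|z_2|\le z_1^4+z_2^2$. Otherwise $z_1^4+z_2^2\ge4^{-4}$, and it follows
from $\psi(z)\le z^2$.

We have $N_2\ge r^2/2$. Since $N_\ell\ge\binom{\ell+r-2}\ell$, we also have
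$\sum_{\ell\ge3}N_\ell^{-1}\le\frac{r-2}{r-3}\binom r3^{-1}$. Therefore
\begin{equation}\label{e:out}
r^2\,\E D(g)\le\frac{rt^2}2
+C\Big(t^4+q_2+\frac1r\sup_{\ell\ge3}q_\ell\Big)\,.
\end{equation}

\emph{Lower bound on the input entropy.}
Let $\nu(u)=\exp(r\ip{m,u}-\Lambda(t))$ be the normalized exponential tilt,
and put $D_*=D(f\|\nu)$. Then $D(f)=D_*+rt^2-\Lambda(t)$. Let
$R_\ell=I_{r/2+\ell}(rt)/I_{r/2+\ell-1}(rt)$ be the ratios of modified Bessel
functions. Gegenbauer's formula and the Bessel recurrence give
\[
\int\mathcal P_\ell(\ip{u,m/t})\,\nu(u)=R_0\cdots R_{\ell-1}\,,\qquad
R_\ell=\frac{rt}{r+2\ell+rtR_{\ell+1}}\,.
\]
Successively, we find $0\le R_\ell\le t$, then $R_1\ge t/3$, and then
$R_0\le t/(1+t^2/3)\le t-t^3/4$. Since $\Lambda'=rR_0$, it follows that
\begin{equation}\label{e:in}
D(f)\ge\frac{rt^2}2+\frac{rt^4}{16}+D_*\,.
\end{equation}

\emph{Higher harmonics.}
For $\ell\ge2$, choose a harmonic $\varphi$ of degree $\ell$ with
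$\int\varphi^2=1/N_\ell$ and $\int\varphi f=\sqrt{q_\ell}$. Then
$|\varphi|\le1$, and the Funk--Hecke formula gives
$|\int\varphi\nu|\le R_0\cdots R_{\ell-1}\le t^2$. By Pinsker's inequality,
$q_\ell\le2t^4+4D_*$.

For $\ell=2$ we need a better bound. If $t>1/2$, then $q_2\le16t^4$. If
$t\le1/2$ and $r\ge8$, the measure $\nu$ has Bakry--\'Emery curvature at least
$r-2-rt\ge r/4$. The quadratic form $\varphi$ is $2$-Lipschitz, so it is
subgaussian under $\nu$ with variance proxy $16/r$ \cite[Chapter~5]{BGL}. The
entropy inequality gives $|\int\varphi(f-\nu)|\le\sqrt{32D_*/r}$. In either
case $q_2\le16t^4+64D_*/r$.

The error term in \eqref{e:out} is thus at most $C(t^4+D_*/r)$. For large $r$
this is at most $rt^4/16+D_*$, and \eqref{e:in} finishes the proof.
\end{proof}

\subsection{Impossibility below the threshold}

The reduction to a tree follows \cite{MNS}, and the recursion is modeled on
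\cite{EKPS}. Exact real observations can carry infinite information. We handle
this by revealing the vertices at which it may happen.

\begin{proof}[Proof of Theorem~\ref{t:fixed}(a) and (b)]
Reveal the vectors at all vertices at distance at least $t$ from row $1$ in
the sampling graph. The posterior of $u_1$ then depends only on the ball of
radius $t$. It suffices to show that its mean tends to zero in $L^2$, as
$d_1\to\infty$ and then $t\to\infty$. Indeed, $u_2$ and $v_1$ are revealed
with high probability, so the conditional means of $\ip{u_1,u_2}$ and
$\ip{u_1,v_1}$ given $Y$ then tend to zero. The second statement gives
$\mse\to1$. The first gives $\E\|\E[UU^\T\mid Y]\|_\F^2=o(d_1^2)$, and hence
$\ov\to0$ by \eqref{e:iso}. Passing to subsequences, we may assume that
$d_2/d_1$ has a limit in $[1,\infty]$.

\emph{Finite limit.}
The ball converges to a tree with Poisson offspring, whose means $c_1,c_2$
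alternate and satisfy $c_1c_2=\alpha^2$. Call the vertices at depth $t$
\emph{pinned}. Recursively, call a vertex pinned if it has at least $r-1$
pinned children. Reveal all pinned vectors.

Consider a vertex at height $j$ above the boundary, with vector $u$. Let $W$
be the data in its subtree, let $w$ be the vector of its parent, and put
$y=\ip{u,w}$. Let $p_j$ be the probability that the vertex is pinned, and put
\[
\iota_j=\E\big[\mathbf 1\{\text{not pinned}\}\,I(w;W,y)\big]\,,
\]
where the information is computed given the shape of the tree. Thus $p_0=1$
and $\iota_0=0$.

A vertex at height $j+1$, with offspring mean $c$, has a Poisson number $K$ of
pinned children, of mean $cp_j$. These are independent of its other children.
By Markov's inequality $p_{j+1}\le cp_j/(r-1)$, so $p_j\to0$ when
$\alpha<r-1$.

Suppose $K=k\le r-2$. Let $A$ consist of the vectors of the pinned children
and the observations on the edges to them. Let $B$ be the data coming from the
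other children, so that $A$ and $B$ are independent given $u$. Given $A$, the
vector $u$ is uniform on a sphere in an affine space of dimension $r-k\ge2$.
Lemma~\ref{l:one}, applied also on this smaller sphere, gives
\[
I(w;W,y)\le I(y;A\mid w)+I(y;B\mid A,w)
\le s_k+\frac{I(u;B\mid A)}{r-k-1}\le s_k+\frac{I(u;B)}{r-k-1}\,,
\]
where $s_k=I(y;A\mid w)$. We have $s_0=0$ and $s_k<\infty$. For the latter,
note that given $(A,w)$ the variable $y$ is a translate of
$\|u_\perp\|\|w_\perp\|\zeta$, where $\zeta$ is a coordinate on $S^{r-k-1}$ and
$\perp$ denotes projection away from the pinned vectors. Here $\hh(\zeta)$ is
finite and the two norms have integrable logarithms.

The information $I(u;B)$ is subadditive over the unpinned children, because
their data are independent given $u$. Hence
\[
\iota_{j+1}\le C_r\,c\,p_j+c\Big(\frac1{r-1}+cp_j\Big)\iota_j\,.
\]
Since $c_1c_2<(r-1)^2$, we get $\iota_j\to0$. With probability tending to one
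the root has no pinned child, and on that event the expected information about
$u_1$ is at most $c_1\iota_{t-1}$. Pinsker's inequality completes this case.

\emph{Infinite limit.}
A column with one observed entry carries no information about $U$, and can be
discarded. Columns with three or more entries are absent from the ball with
high probability, since $\delta d_1\to0$ and $\delta^2d_1d_2=\alpha^2$. In the
limit, the rows therefore form a tree with Poisson$(\alpha^2)$ offspring, each
child being joined to its parent through one column. Take $t$ even.

If $r=2$ and $\alpha<1$, this tree dies out. Let $r\ge3$, and let $J_j$ be the
expected information about a row that lies $j$ generations above the boundary.
Then $J_1\le\alpha^2s_1<\infty$. Subadditivity and two applications of
Lemma~\ref{l:one} give $J_{j+1}\le\alpha^2J_j/(r-1)^2$. For $r\ge r_0$,
Lemma~\ref{l:two} gives $J_{j+1}\le\alpha^2J_j/r^2$. So $J_j\to0$ under the
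hypotheses of (a) or (b).
\end{proof}

\subsection{Estimation above the threshold}

\begin{proof}[Proof of Theorem~\ref{t:fixed}(c)]
We count self-avoiding paths, as in \cite{HS}. Put $\theta=r/\alpha<1$, and
choose $k=O(\log d_1)$ with $d_1\theta^{2k}\le1$. The complete bipartite graph
has $N=(1-o(1))d_1^{k-1}d_2^k$ self-avoiding paths $\pi$ of length $2k$ from
row $1$ to row $2$. Define
\[
S_{12}=\frac{r^{2k}}N\sum_\pi Y_\pi\,,\qquad
Y_\pi=\prod_{(i,j)\in\pi}\frac{Y_{ij}}\delta\,.
\]
Since $\E uu^\T=\id/r$, we have $\E[S_{12}\ip{u_1,u_2}]=1$.

Suppose $\pi\cap\pi'$ has $s+1$ components, with $\ell$ edges in total. Cutting
at the ends of these components divides $\pi\cup\pi'$ into at most $3s+1$
chains. Given its end vectors, a chain of $j$ edges, whether single or
doubled, has expected weight at most $r^{1-j}$ in absolute value. So
\[
|\E Y_\pi Y_{\pi'}|\le\delta^{-\ell}\,r^{3s+1-4k+\ell}\,.
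\]
The case $s=0$ is $\pi=\pi'$. Fix $\pi$, $s\ge1$, and the lengths of the
components. Each of the $s-1$ middle components has at most $8k^2$ choices of
positions and orientation. Since $d_1\le d_2$, the other vertices of $\pi'$ can
be chosen in at most $2N(d_1d_2)^{-\ell/2}d_1^{1-s}$ ways. Summing over the
lengths gives
\[
\E S_{12}^2\le2rd_1\theta^{2k}
+2\sum_{s\ge1}\frac{r^{3s+1}}{(1-\theta)^{s+1}}
\Big(\frac{8k^2}{d_1}\Big)^{s-1}=O(1)\,.
\]

Define the other entries of $S$ in the same way, with zero diagonal. Then
$\E\|S\|_\F^2=O(d_1^2)$ and
$\E\|PS\|_\F\ge\E\ip{S,UU^\T}/d_1=d_1-1$. Choose a unit eigenvector $z$ of $S$
with probability proportional to its squared eigenvalue. By Cauchy--Schwarz,
\[
\E\|Pz\|^2\ge\frac{(\E\|PS\|_\F)^2}{\E\|S\|_\F^2}\ge c>0\,.
\]
Any rank-$r$ projection whose range contains $z$ has overlap at least $c/r$.
\end{proof}

\end{document}
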